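# Cost Bounds With Large Coefficients Require Deep Propagation Over Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurator based on a decision diagram enforces hard constraints by deleting edges, but it enforces a bound on an additive cost by arithmetic. We ask what it takes to compile the bound as well, so that valid domains are obtained by monotone Boolean deduction alone. Polylogarithmic depth suffices if the costs are polynomially bounded, and also if the costs are arbitrary and the diagram has width one.

We prove that polynomial depth is necessary at width three. There are diagrams of width three over $n$ Boolean variables, with integer costs of $B=\Theta(n^{1/15})$ bits, for which every monotone circuit of fan-in two that computes exact valid domains has depth $\Omega(B)$. On these instances, unit propagation on any CNF encoding of size $S$ needs $\Omega(B/\log S)$ parallel rounds to compute the valid domains. Moreover, comparing a shortest path length with a threshold requires monotone formulas of size $2^{\Omega(n^{1/15})}$. The bounds are unconditional. We also give an upper bound for all ordered diagrams. It shows that, above a fixed polynomial size, the trade-off between size and rounds is tight up to a factor $O(\log n)$.

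## 1. Introduction

In interactive configuration a user assigns variables one at a time. After each assignment the system displays the values that can still be completed to a solution. If the solutions have been compiled into a *multi-valued decision diagram* (MDD), these *valid domains* are found by deleting edges and testing reachability. The computation is *monotone*: the loss of some values implies the loss of others. Unit propagation and other local consistency procedures are monotone in the same sense.

Andersen, Hadzic, and Pisinger (2010) added a bound on an additive cost function and considered two ways of enforcing it. The first is to compile the cost into the diagram, which they showed can increase its size exponentially. The second, which they adopted, is to compute shortest path labels during the interaction. Their negative result concerns one particular encoding. It leaves open whether another Boolean structure could make a cost bound as easy to propagate as the hard constraints. Such a structure might be a graph that reads variables many times, or a CNF formula with auxiliary variables.

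There is good reason to expect that it could. For polynomially bounded costs, partial sums can be stored in the nodes, and repeated squaring gives monotone circuits of polylogarithmic depth. For arbitrary costs and no hard constraints, Beimel and Weinreb (2006) constructed monotone circuits of polynomial size and polylogarithmic depth. Their result covers the very example that Andersen et al. used to exhibit an exponential diagram. Thus neither large costs nor the diagram is an obstacle by itself.

Our main result is that the two together are an obstacle, even for diagrams with three nodes per layer. The hard query has the form

$$\sum_i \max_h \sum_e w_e\,\xi_{i,h,e}\ \ge\ T,$$

where every Boolean input $\xi_{i,h,e}$ occurs once. With $n$ inputs and suitable weights of $B=\Theta(n^{1/15})$ bits, it requires monotone depth $\Omega(B)$ at fan-in two (Theorem 1). This gives exponential lower bounds for monotone formulas and for all graphs that answer the query by reachability. It also gives a trade-off between the size of a CNF encoding and its number of propagation rounds. The best earlier bound we know for the monotone depth of shortest paths is the $\Omega(\log^2 n)$ inherited from connectivity (Karchmer & Wigderson, 1990).

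The dependence on $B$ is essentially optimal. For every MDD with $n$ layers and $B$-bit costs, and every size budget $S$ above a fixed polynomial, $O((1+B/\log S)\log n)$ rounds suffice (Theorem 8). Our lower bounds concern monotone computation and exact cost bounds. They do not apply to algorithms that use arithmetic.

Section 2 fixes the notation. Section 3 proves the lower bound and Section 4 derives its consequences. Section 5 proves the upper bound. Related work is discussed in Section 6, and Section 7 concludes.

## 2. Preliminaries

We recall the configuration query and then the model of computation. Logarithms are to base two.

### 2.1 Cost Configuration Over Decision Diagrams

An MDD $M=(V,E)$ over $n$ variables is a layered directed acyclic graph with a root $r$ and a terminal $\mathbf 1$. The edges of the layer for $x_i$ carry values from the domain of $x_i$, and edges leaving the same node carry different values. The *solutions* are the paths from $r$ to $\mathbf 1$. We assume that every node and every value occurs in some solution. The *width* is the largest number of nodes in a layer.

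An *additive cost function* has the form $c(x)=\sum_i c_i(x_i)$. It has *$B$-bit costs* if every $c_i(a)$ is an integer in $[0,2^B]$.

**Definition 1 (Valid domains)** *For a partial assignment $\rho$ and a bound $K$, the valid domain $VD_i[\rho,K]$ consists of the values that $x_i$ takes in solutions that extend $\rho$ and cost at most $K$. We call $\rho$ valid if such a solution exists.*

We describe the user's choices by *availability bits*: $\xi_{i,a}=1$ if the value $a$ is still permitted for $x_i$. The *feasibility function* $f_{M,c,K}(\xi)$ equals 1 if some solution of cost at most $K$ uses only available values. To test whether $a$ is in the valid domain of $x_i$, make the other values of $x_i$ unavailable and evaluate this function.

### 2.2 Monotone Circuits and Unit Propagation

A *monotone circuit* is built from inputs, constants, AND gates and OR gates. Its *size* is the number of wires, and its *depth* is the length of a longest path. It is *binary* if its AND and OR gates have fan-in two. A circuit of size $S$ and depth $D$ can be made binary with depth at most $D\lceil\log S\rceil$.

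**Definition 2 (Propagating encoding)** *A propagating encoding of $(M,c,K)$ is a CNF formula with a literal for each statement $x_i=a$, and possibly auxiliary variables, that has the following property. Started from any valid $\rho$, unit propagation reaches no conflict, and for each unassigned variable it falsifies exactly the values outside the valid domain.*

The size of an encoding is its number of literal occurrences. In one *round*, all clauses that are currently unit are applied simultaneously. An encoding *needs $R$ rounds* if $R$ is the least number after which, for every valid $\rho$, all the required values have been falsified.

## 3. A Lower Bound for Diagrams of Width Three

**Theorem 1** *For every integer $d\ge1$ there are an MDD of width at most three over $n=\Theta(d^{15})$ Boolean variables, an additive cost function with $B$-bit costs where $B=\Theta(d)$, a bound $K$ and a variable $x_0$, with the following properties.*

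1. *Every partial assignment $\rho$ that only sets variables other than $x_0$ to 0 is valid.*
2. *Every binary monotone circuit that decides from the availability bits whether $0\in VD_0[\rho,K]$, for all such $\rho$, has depth at least $d$.*

The proof occupies the rest of this section.

### 3.1 Supplier Models

In a *supplier model* there are several *groups*, each with a set of *items* and a set of *suppliers*. The Boolean variable $x_{i,h,e}$ says that item $e$ of group $i$ is taken from supplier $h$. The only constraint is that each group uses at most one supplier.

**Example 1** *A bicycle has a drivetrain group and a brake group. Every part is optional, but the parts within one group must come from the same manufacturer. The user may reject any part of any manufacturer by setting its variable to 0.* ◇

Order the variables by group, and within each group by supplier. The MDD needs only three states: nothing has been taken in this group, something has been taken from the current supplier, or something has been taken from an earlier supplier. Its width is therefore at most three.

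Give each item a positive integer weight $w_e$ and fix a positive integer $T$. Add an unconstrained Boolean variable $x_0$, and put

$$c(x)=T(1-x_0)+\sum_{i,h,e}w_e(1-x_{i,h,e}),\qquad K=\sum_{i,h,e}w_e .$$

Every solution with $x_0=1$ meets the bound, which gives property 1 of Theorem 1. A solution with $x_0=0$ meets the bound exactly when the items taken weigh at least $T$. Let $\xi_{i,h,e}=1$ if $\rho$ has not rejected $x_{i,h,e}$. Then $0\in VD_0[\rho,K]$ if and only if $F(\xi)=1$, where

$$F(\xi)=1\iff \sum_i\max_h\sum_e w_e\,\xi_{i,h,e}\ge T. \tag{1}$$

It remains to find a supplier model for which $F$ requires depth $d$.

### 3.2 The Hard Instances

Let $m=9d+1$ and $\ell=15d$. Let $q$ be the least prime greater than both $m^2\ell$ and $2^{27}$.

**Groups and Suppliers.** The groups are $0,\ldots,m-1$. The suppliers of every group are the elements of $\mathcal H$, the set of $2\times2$ matrices over $\mathbb F_q$.

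**Items.** For each pair $\{i,j\}$ of distinct groups and each *level* $p\in\{0,\ldots,\ell-1\}$ there is a *token* $(\{i,j\},p)$ of weight $3^p$. It is an item of both groups, with separate variables in each. Group 0 has one further item, the *bonus*, of weight 1. Let $T$ be one more than the total weight of all tokens, each counted once.

By Bertrand's postulate $q=\Theta(d^3)$. Hence there are $\Theta(m\cdot q^4\cdot m\ell)=\Theta(d^{15})$ variables, and the largest cost has $\Theta(d)$ bits.

**Descriptions.** A *description* $z$ specifies a matrix $h_i(z)\in\mathcal H$ for every group $i$, and an *owner*, $i$ or $j$, for every token $(\{i,j\},p)$. We regard it as a vector with one coordinate for each token and two coordinates for each matrix, namely its rows. Let $O_i(z)$ be the set of tokens owned by $i$. Each description gives two inputs of $F$.

**Selections.** The input $\mathrm{sel}(y)$ makes available, in each group $i$, exactly the items $O_i(y)$ of supplier $h_i(y)$. In group 0 it also makes the bonus of that supplier available.

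**Restrictions.** Fix an injection $\mathrm{code}$ from triples $(a,b,p)$, consisting of two groups and a level, into $\mathbb F_q\setminus\{0\}$. Under a description $z$, supplier $h$ of group $i$ *offers the trade* $(a,b,p)$ if

$$\det\bigl(h-h_i(z)\bigr)=\mathrm{code}(a,b,p),\qquad a,b\ne i,\qquad (\{i,b\},p)\in O_i(z).$$

The input $\mathrm{res}(z)$ is defined as follows. If $h$ offers no trade, its available items are $O_i(z)$. If it offers $(a,b,p)$, its available items are

- the tokens of $O_i(z)$ other than $(\{i,b\},p)$,
- all tokens $(\{i,a\},p')$ and $(\{i,b\},p')$ with $p'<p$, and
- the bonus, if $i=0$.

**Lemma 2** *For all descriptions $y$ and $z$, we have $F(\mathrm{sel}(y))=1$ and $F(\mathrm{res}(z))=0$.*

**Proof 2** A selection contains the bonus and one copy of each token, so its weight is $T$. A trade removes weight $3^p$ and adds at most $2\sum_{p'<p}3^{p'}+1=3^p$. In $\mathrm{res}(z)$, therefore, no supplier of group $i$ provides more than the weight of $O_i(z)$. These weights sum to $T-1$. ∎

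A *conflict* of $(y,z)$ is an input bit that is 1 in $\mathrm{sel}(y)$ and 0 in $\mathrm{res}(z)$. By Lemma 2 and monotonicity, every pair has a conflict.

The construction lets a conflict be moved. Group 0 can obtain the bonus by giving a token to another group. That group can accept the token by giving away a heavier one, and so on. We will descend through a circuit, moving the conflict to a new group at every step.

### 3.3 Chains of Trades

**Definition 3 (Chain)** *A chain of length $t$ consists of*

- *distinct groups $i_0=0,i_1,\ldots,i_t$ and levels $p_1<\cdots<p_t$;*
- *a set of retired groups, disjoint from $\{i_0,\ldots,i_t\}$, each with one marked row;*
- *sets $Y_s,Z_s\subseteq\mathcal H$ for $0\le s<t$, such that*

$$\det(h-h')=\mathrm{code}(i_{s-1},i_{s+1},p_{s+1})\quad\text{for all }h\in Y_s,\ h'\in Z_s. \tag{2}$$

*We use the conventions $i_{-1}=i_1$ and $p_0=-1$.*

For $1\le s\le t$, the $s$-th *pivot* is the token $(\{i_{s-1},i_s\},p_s)$. The following coordinates are *detached*:

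- both rows of the matrices of $i_0,\ldots,i_{t-1}$;
- the marked row of every retired group;
- the tokens $(\{i_{s-1},i_s\},p)$ with $1\le s\le t$ and $p\le p_s$.

All other coordinates are *shared*.

A description $y$ is *positive* for the chain if $h_{i_s}(y)\in Y_s$ for $0\le s<t$, and the $s$-th pivot is owned by $i_s$ for $1\le s\le t$. A description $z$ is *negative* if $h_{i_s}(z)\in Z_s$ for $0\le s<t$, and the $s$-th pivot is owned by $i_{s-1}$ for $1\le s\le t$. The other detached coordinates are unconstrained.

**Lemma 3** *If $y$ is positive, $z$ is negative, and they agree on the shared coordinates, then all conflicts of $(y,z)$ lie in group $i_t$.*

**Proof 3** In group $i$, a conflict can only involve the supplier $h_i(y)$.

Suppose $i\notin\{i_0,\ldots,i_t\}$. At least one row of its matrix is shared. Hence $\det(h_i(y)-h_i(z))=0$, and no trade is offered. All tokens of $i$ are shared, so $O_i(y)=O_i(z)$. As $i\neq0$, there is no bonus. Thus there is no conflict.

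Suppose $i=i_s$ with $s<t$. Under $z$, group $i$ owns pivot $s+1$. By (2), the supplier $h_i(y)$ therefore offers the trade $(i_{s-1},i_{s+1},p_{s+1})$. The token withheld is pivot $s+1$, which $i$ does not own under $y$. Every other detached token of $i$ belongs to the pair $\{i,i_{s-1}\}$ or $\{i,i_{s+1}\}$ and has level below $p_{s+1}$, so it is available. Every shared token of $O_i(y)$ lies in $O_i(z)$ and is available. If $i=0$, the bonus is available too. ∎

### 3.4 Thick Sets

Let $A$ be a set of assignments to some of the coordinates. Its *density* $\mu(A)$ is the fraction of all assignments to these coordinates that lie in $A$. *Dropping* a coordinate replaces $A$ by its projection on the remaining ones.

Suppose both rows of group $i$ are among the coordinates. An *$i$-fiber* of $A$ is a maximal nonempty subset whose members agree outside the matrix of $i$. We identify it with a subset of $\mathcal H$. We call $A$ *$\gamma$-thick at $i$* if every $i$-fiber has at least $\gamma q^4$ members.

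We will use the following *pruning* procedure. A finite set is given with several partitions, and every class has a threshold. As long as the remainder of some class is nonempty but smaller than its threshold, we delete that remainder. This happens at most once per class, so the number of deleted elements is at most the sum of all thresholds.

**Lemma 4**

*(a) Dropping a coordinate does not decrease density. It preserves $\gamma$-thickness at $i$, provided the coordinate is not a row of $i$.*

*(b) Let $A$ be $\gamma_i$-thick at $i$ for each $i$ in a set of at most two groups. Every $A'\subseteq A$ with $|A'|\ge\varphi|A|$ has a subset of size at least $\varphi|A|/2$ that is $(\varphi\gamma_i/4)$-thick at each of these groups.*

**Proof 4** (a) The set $A$ is contained in the preimage of its projection, and this preimage has the density of the projection. Each $i$-fiber of the projection contains an $i$-fiber of $A$.

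(b) Prune $A'$ along the fibers of $A$, giving each fiber the threshold $\varphi/4$ times its size in $A$. The thresholds sum to at most $\varphi|A|/2$. ∎

The next lemma will let us impose any chosen trade on a group at which the set is thick.

**Lemma 5** *For every $\tau\in\mathbb F_q$ there is a random pair of sets $Y,Z\subseteq\mathcal H$ with $\det(h-h')=\tau$ for all $h\in Y$ and $h'\in Z$, such that the following holds. If $J\subseteq\mathcal H$ has density $\gamma>0$, then each of $Y$ and $Z$ misses $J$ with probability at most $2/(q\gamma)$.*

**Proof 5** Choose $\alpha,\beta\in\mathbb F_q$ and $H\in\mathcal H$ uniformly and independently. Put

$$L=\begin{pmatrix}1&\beta\\ \alpha&\alpha\beta\end{pmatrix},\qquad G=\begin{pmatrix}0&1\\ -\tau&\alpha-\tau\beta\end{pmatrix},$$

and let $Z=\{H+\lambda L:\lambda\in\mathbb F_q\}$ and $Y=G+Z$. Every difference $h-h'$ has the form $G+\lambda L$, and

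$$\det(G+\lambda L)=\lambda(\alpha-\tau\beta+\lambda\alpha\beta)-(1+\lambda\beta)(\lambda\alpha-\tau)=\tau .$$

Expand the indicator function of $J$ as $\sum_{\omega\in\mathcal H}\hat J(\omega)\zeta^{\langle\omega,h\rangle}$. Here $\zeta$ is a primitive $q$-th root of unity and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Then $\hat J(0)=\gamma$ and $\sum_\omega|\hat J(\omega)|^2=\gamma$. Averaging over $\lambda$ gives

$$X:=\frac{|Z\cap J|}{q}=\sum_{\omega:\ \langle\omega,L\rangle=0}\hat J(\omega)\,\zeta^{\langle\omega,H\rangle}.$$

For $\omega\ne0$, the expression $\langle\omega,L\rangle$ is a nonzero polynomial in $\alpha,\beta$ of degree at most two. It vanishes with probability at most $2/q$. Hence

$$\mathbb E\,(X-\gamma)^2=\sum_{\omega\ne0}|\hat J(\omega)|^2\Pr[\langle\omega,L\rangle=0]\le 2\gamma/q,$$

and Chebyshev's inequality gives $\Pr[X=0]\le2/(q\gamma)$. The matrix $H+G$ is uniform and independent of $(\alpha,\beta)$, so $Y$ has the same distribution as $Z$. ∎

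### 3.5 Descending Through the Circuit

Fix a binary monotone circuit for $F$. We count its inputs and constants as gates. Given a chain, an assignment to the shared coordinates *supports* a gate $g$ if it extends both to a positive description $y$ with $g(\mathrm{sel}(y))=1$ and to a negative description $z$ with $g(\mathrm{res}(z))=0$. We call $y$ and $z$ its positive and negative *witnesses*.

**Lemma 6** *There are chains of lengths $t=0,\ldots,d$, each extending the previous one, and gates $g_0,\ldots,g_d$, such that $g_t$ has a supporting assignment for the $t$-th chain. The gate $g_0$ is the output. If $g_t$ is an AND or OR gate, then $g_{t+1}$ is one of its two arguments. Otherwise $g_{t+1}=g_t$.*

**Proof 6** We maintain a set $A$ of assignments that support $g_t$. Let $k_1$ be the number of retired groups, and let $k_2=p_t+1-t$ be the number of levels skipped so far. The invariant is

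$$A\text{ is }2^{-15}\text{-thick at }i_t,\qquad \mu(A)\ge 2^{-8t}\,2^{k_1}(3/2)^{k_2}. \tag{3}$$

For $t=0$ no group is retired and all coordinates are shared. By Lemma 2 we may take $A$ to be the set of all descriptions.

Let $t<d$ and $i=i_t$. We extend the chain in four steps. Unless stated otherwise, a member of a projection inherits the witnesses of one of its preimages. We check at the end that the groups and levels do not run out.

**Step 1: Choosing the Gate.** Suppose $g_t$ is an OR gate. On a negative witness both arguments are 0, and on a positive witness at least one is 1. So one argument is supported by at least half of $A$, and we take it as $g_{t+1}$. The case of an AND gate is dual. In the remaining case all of $A$ supports $g_{t+1}=g_t$.

Apply Lemma 4(b) to the supporting members, with $\varphi=1/2$. The density falls by a factor of at most 4, and the new $A$ is $2^{-18}$-thick at $i$.

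**Step 2: Choosing the Next Group.** Take a group $j$ that is neither retired nor among $i_0,\ldots,i_t$. If dropping one of its rows at least doubles the density, then drop that row, mark it, retire $j$, and try another group. Otherwise put $i_{t+1}=j$.

For each row of this $j$, partition $A$ into classes whose members differ only in that row. A row has $q^2$ possible values, and dropping it would not double the density. Each partition therefore has fewer than $2|A|/q^2$ classes. Give these classes the threshold $q^2/16$, give each $i$-fiber a quarter of its size as threshold, and prune. At most $|A|/8+|A|/8+|A|/4$ elements are deleted.

The density thus falls by a factor of at most 2, and the new $A$ is $2^{-20}$-thick at $i$. From any member we can vary the first row of $j$ in at least $q^2/16$ ways, and then the second row in at least $q^2/16$ ways, staying within $A$. Hence $A$ is $2^{-8}$-thick at $j$.

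**Step 3: Choosing the Level.** All tokens of the pair $\{i,j\}$ are still shared. Drop those of level at most $p_t$. Then examine the levels $p=p_t+1,p_t+2,\ldots$ in turn. If dropping the token $(\{i,j\},p)$ multiplies the density by at least $3/2$, drop it, increase $k_2$ by one, and continue. Otherwise put $p_{t+1}=p$, making this token the new pivot.

Let $A^-$ be the result of dropping the pivot. Since $\mu(A^-)<\frac32\mu(A)$, we have $|A^-|<\frac34|A|$. The number of members of $A^-$ that extend into $A$ with both owners of the pivot is

$$|A|-|A^-|>|A^-|/3 .$$

For each of them, take the positive witness of the extension with owner $j$ and the negative witness of the extension with owner $i$.

By Lemma 4(a), the set $A^-$ retains the thickness obtained in Step 2. Apply Lemma 4(b) to the members just selected, with $\varphi=1/4$. The density falls by a factor of at most 8. The new $A$ is $2^{-24}$-thick at $i$ and $2^{-12}$-thick at $j$.

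**Step 4: Imposing the Trade.** Let $A^=$ be the result of dropping both rows of $i$. Its members correspond to the $i$-fibers of $A$. Draw $(Y,Z)$ from Lemma 5 with $\tau=\mathrm{code}(i_{t-1},j,p_{t+1})$. Each of the two sets misses a given fiber with probability at most $2^{25}/q<1/4$. Hence there is an outcome $(Y_t,Z_t)$ for which at least half of the fibers meet both sets.

For each such fiber, take the positive witness of a member whose matrix is in $Y_t$, and the negative witness of a member whose matrix is in $Z_t$. The set $A^=$ is $2^{-12}$-thick at $j$. Apply Lemma 4(b) to its selected members, with $\varphi=1/2$. The density falls by a factor of at most 4, and the new $A$ is $2^{-15}$-thick at $j$.

**Accounting.** The coordinates dropped are exactly those that the extended chain newly detaches, and the witnesses meet its new conditions. So the new $A$ supports $g_{t+1}$. The losses multiply to at most $4\cdot2\cdot8\cdot4=2^8$. Each retirement gained a factor of 2, and each skipped level gained a factor of $3/2$. This restores (3).

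At every intermediate moment the density is at least $2^{-8d}2^{k_1}(3/2)^{k_2}$. It is also at most 1, so $k_1\le8d$ and $k_2\le14d$. Whenever Step 2 asks for a group, at most $t+1+k_1\le9d<m$ groups are excluded. Whenever Step 3 examines a level, that level is $t+k_2<15d=\ell$. Both searches therefore stop within the available range. ∎

We can now complete the proof of the theorem.

**Proof 1** A constant gate has no supporting assignment. Suppose that $g_t$ is an input bit for some $t<d$. This bit is a conflict of the two witnesses of a supporting assignment, so by Lemma 3 it lies in group $i_t$. But $g_{t+1}=g_t$, and the same argument places it in group $i_{t+1}\ne i_t$, a contradiction. Hence $g_0,\ldots,g_{d-1}$ are AND or OR gates on one path, and the depth is at least $d$. ∎

## 4. Consequences for Compiled Representations

We first consider the most liberal way of compiling the cost into a graph. A *reachability representation* of $(M,c,K)$ is a directed graph with a source and a sink, in which each edge is either unlabeled or labeled by a statement $x_i=a$. After the edges with unavailable labels are deleted, the sink must be reachable exactly when $f_{M,c,K}=1$. The graph may be nondeterministic, may contain cycles, and may read the variables any number of times in any order.

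**Corollary 7** *For the instances of Theorem 1, where $B=\Theta(n^{1/15})$, the following hold.*

*(a) Every monotone formula for $f_{M,c,K}$ has size $2^{\Omega(B)}$. So does every monotone formula that receives a subset of the edges of $M$ and decides whether it contains a path from $r$ to $\mathbf 1$ of length at most $K$.*

*(b) Every reachability representation has $2^{\Omega(\sqrt B)}$ nodes.*

*(c) Every propagating encoding of size $S$ needs $\Omega(B/\log S)$ rounds.*

**Proof 7** (a) Both functions yield $F$ when constants and input bits of $F$ are substituted for their inputs. A monotone formula of size $S$ can be converted into a binary monotone circuit of depth $O(\log S)$ (Wegener, 1983).

(b) Each entry of the adjacency matrix is a constant or an OR of $O(n)$ availability bits. For a graph with $S$ nodes, repeated squaring decides reachability in binary monotone depth $O(\log n+\log^2S)$. This must be at least $d$, and $\log n=O(\log d)$.

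(c) Consider the assignments $\rho$ of Theorem 1, and use as inputs the bits that say which variables have been rejected. A literal is derived by round $t+1$ exactly when it is derived by round $t$, or it occurs in a clause whose other literals have all had their negations derived by round $t$. One round is thus a binary monotone circuit of depth $O(\log S)$.

If $R$ rounds suffice, testing whether $x_0=0$ has been falsified computes $\neg F$ from the rejection bits in depth $O(R\log S)$. Exchanging AND with OR, and 0 with 1, gives a monotone circuit of the same depth for $F$ on the availability bits. So $R\log S=\Omega(d)$. ∎

Monotonicity is the only source of this hardness. Iterated addition, maximum and comparison of binary numbers have threshold circuits of constant depth and polynomial size (Chandra, Stockmeyer, & Vishkin, 1984). By (1), the function $F$ is in $\mathrm{TC}^0$. With negations it therefore has binary circuits of depth $O(\log n)$ and formulas of polynomial size.

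## 5. A Nearly Matching Upper Bound

**Theorem 8** *Let $M=(V,E)$ be an MDD over $n\ge2$ variables with $B$-bit costs, and let $K$ be a bound. For every integer $k\ge\log(|E|+B)$, the function $f_{M,c,K}$ has a monotone circuit of unbounded fan-in with size $2^{O(k)}$ and depth $O((1+B/k)\log n)$. There is also a propagating encoding of size $2^{O(k)}$ that needs $O((1+B/k)\log n)$ rounds.*

The theorem asserts existence, and we do not analyze the compilation time. We obtain the circuit from a game in which only a few digits of the shortest path labels are remembered at any time.

### 5.1 A Game on Labels

We may assume that $K$ is an integer with $0\le K\le n2^B$. Let $\eta$ be an *infeasible* input, meaning that $f_{M,c,K}(\eta)=0$. Let $\pi(v)$ be the minimum of $K+1$ and the distance from $r$ to $v$ over the edges available in $\eta$. Then $\pi(r)=0$ and $\pi(\mathbf 1)=K+1$. Every available edge $e:v\to v'$ has nonnegative *slack*

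$$\sigma(e)=\pi(v)+c(e)-\pi(v').$$

Put $Q=2^{k+7}n$. There are two kinds of *question* about $\eta$.

- A *window* $(v,P)$, where $v$ is a node and $P\le2^{k+4}(K+1)$ is a power of two. The answer is $\lfloor Q\,(\pi(v)\bmod P)/P\rfloor$.
- An edge $e$. The answer is "unavailable" if $e$ is unavailable in $\eta$. Otherwise it is the least of $1,2,4,\ldots$ that exceeds $2\sigma(e)$.

An answer is always recorded with its question. A set of answers is *consistent* if some infeasible $\eta$ gives all of them.

A prover holds an input $\xi$ and keeps a board of at most three answers, initially empty. In each move she retains at most two answers and asks a question, and an opponent adds an answer. She wins when the board is inconsistent, or when it reports as unavailable an edge that is available in $\xi$.

**Lemma 9** *If $f_{M,c,K}(\xi)=1$, the prover can force a win in $O((1+B/k)\log n)$ moves.*

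**Proof 9** We may assume that the board is always consistent. The prover fixes an available path $r=v_0,\ldots,v_n=\mathbf 1$ of cost at most $K$. Let $\alpha_i$ be the cost of its first $i$ edges, and put $\Delta_i=\pi(v_i)-\alpha_i$. For every infeasible $\eta$ we have $\Delta_0=0$ and $|\Delta_i|\le K+1$. The number $\Delta_n=K+1-\alpha_n\ge1$ does not depend on $\eta$.

Write $\|\Delta\|_P$ for the distance from $\Delta$ to the nearest multiple of $P$. An answer to $(v_i,P)$ determines an *estimate* $\hat\Delta_i\in[-P/2,P/2)$ such that, for every $\eta$ giving this answer,

$$\Delta_i\equiv\hat\Delta_i+\varepsilon_i\pmod P\quad\text{for some }0\le\varepsilon_i<P/Q. \tag{4}$$

Call the answer *large* if $|\hat\Delta_i|\ge P/10$. Since $Q\ge40$, a large answer implies $\|\Delta_i\|_P\ge P/16$. Conversely, $\|\Delta_i\|_P\ge P/8$ implies a large answer.

The prover first asks $(v_n,P)$, where $P/4\le\Delta_n<P/2$, and receives a large answer. She then plays in phases. A phase begins with a large answer to some $(v_j,P)$, where $P>2\Delta_n$. It ends with a win or with a large answer whose modulus is at least $P'=2^kP$.

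Put $\delta=P'/Q=P/(128n)$. Any large answer of modulus $P'$ ends the phase, so assume that none occurs. The estimates below refer to the modulus $P'$.

Keeping the large answer, she asks $(v_j,P')$. Since $P$ divides $P'$, any $\eta$ giving both answers has $\|\Delta_j\|_{P'}\ge\|\Delta_j\|_P\ge 8n\delta$. Hence $|\hat\Delta_j|\ge7n\delta$. If $\hat\Delta_j>0$, she asks $(v_0,P')$ and obtains $\hat\Delta_0=0$. Otherwise she asks $(v_n,P')$ and obtains $\hat\Delta_n>-\delta$, because $0<\Delta_n<P'/4$. In either case she holds answers at positions $a<b$ with

$$\hat\Delta_b-\hat\Delta_a\ge(b-a)\delta .$$

She asks for the window at the midpoint and keeps a half that satisfies the same inequality. After at most $\lceil\log n\rceil$ such moves, $b=a+1$. Keeping both windows, she asks about the edge $e$ of her path between $v_a$ and $v_b$. If it is reported unavailable, she wins.

Otherwise consider an $\eta$ giving all three answers. We have $\delta\le\hat\Delta_b-\hat\Delta_a<P'/5$. By (4), the residue of $\Delta_b-\Delta_a$ modulo $P'$ lies in $(0,P'/2)$. On the other hand, $\Delta_a-\Delta_b=\sigma(e)\ge0$. It follows that $\sigma(e)>P'/2$, so the answer for $e$ is some $P''>P'$. Also $P''\le4\sigma(e)\le8(K+1)$, so $P''$ is a permitted modulus.

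She keeps this answer and asks $(v_a,P'')$ and $(v_b,P'')$. Any $\eta$ giving these three answers satisfies $P''/4\le\Delta_a-\Delta_b<P''/2$. Thus $\|\Delta_a\|_{P''}+\|\Delta_b\|_{P''}\ge P''/4$, and one of the two new answers is large. This ends the phase.

A large answer has modulus at most $16(K+1)\le n2^{B+5}$. Since $\log n\le k$, there are $O(1+B/k)$ phases, each of $O(\log n)$ moves. ∎

### 5.2 From the Game to an Encoding

**Proof 8** For a set $L$ of at most three answers, let $g_{L,0}$ be the constant 1 if $L$ is inconsistent. Otherwise let it be the OR of the availability bits of the edges that $L$ reports unavailable. Define

$$g_{L,t+1}=g_{L,0}\ \vee\bigvee_{\substack{L'\subseteq L\\ |L'|\le2}}\ \bigvee_{\text{questions }\theta}\ \bigwedge_{\text{answers }a\text{ to }\theta} g_{L'\cup\{a\},\,t}.$$

Then $g_{L,t}(\xi)=1$ exactly when the prover can force a win from $L$ within $t$ moves. Take $g_{\emptyset,R}$ as the output, where $R$ is the bound of Lemma 9. It accepts every feasible input. It rejects every infeasible input $\xi$, because the opponent can answer truthfully for $\eta=\xi$.

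There are $O((|V|Q+|E|)(B+k))=2^{O(k)}$ possible answers in total. The circuit therefore has size $2^{O(k)}$ and depth $O(R)$.

The passage to CNF is the one used by Bessiere, Katsirelos, Narodytska, and Walsh (2009). Introduce a variable for each statement $x_i=a$, with clauses saying that $x_i$ takes at least one value and no two values. For each pair $(i,a)$, add a copy of the circuit over these variables, with the other values of $x_i$ replaced by 0. Add clauses saying that an AND gate implies each of its arguments, that an OR gate implies the disjunction of its arguments, and that $x_i=a$ implies the output of its copy. Constants are fixed by unit clauses.

Every solution within the bound satisfies these clauses when the gates take their true values. So a valid $\rho$ causes no conflict, and no valid value is falsified. Conversely, the value 0 spreads through each copy at one level per round. Every invalid value is therefore falsified within $O(R)$ rounds. ∎

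The least permitted $k$ gives polynomial size and binary depth $O((B+\log|E|)\log n)$. Thus the bounds of Theorem 1 and Corollary 7(c) are tight up to a factor $O(\log n)$, the latter for all sizes between a fixed polynomial and $2^{B}$.

## 6. Related Work

Our results connect work on encodings of cost constraints with work on monotone complexity.

### 6.1 Encodings of Cost Constraints

The query of Definition 1 and its solution by shortest path labels are taken from Andersen et al. (2010). Similar labels underlie propagators for weighted automata (Demassey, Pesant, & Rousseau, 2006) and for edge-valued diagrams (Gange, Stuckey, & Van Hentenryck, 2013). For a single linear inequality with arbitrary coefficients, Bailleux, Boufkhad, and Roussel (2009) gave a polynomial-size encoding on which unit propagation enforces domain consistency.

Bessiere et al. (2009) showed that polynomial-size CNF decompositions of propagators correspond to polynomial-size monotone circuits. They used this to prove lower bounds on size. Corollary 7(c) uses their round-by-round simulation to bound depth.

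Kasif (1990) showed that enforcing arc consistency is P-complete. That is conditional evidence against parallelizing propagation on arbitrary networks. Our bound is unconditional, holds for all encodings of the given constraint, and concerns a query that arithmetic answers in logarithmic depth.

### 6.2 Monotone Complexity

**Weighted Threshold Functions.** A cost bound over a diagram of width one amounts to a weighted threshold function. Beimel and Weinreb (2006) computed such functions by monotone circuits of polynomial size, unbounded fan-in and depth $O(\log n)$. Chen, Oliveira, and Servedio (2017) showed that large weights are hard for monotone majority circuits of constant depth. Theorem 1 shows that one layer of maxima inside the sum raises the required depth from polylogarithmic to polynomial.

**Depth Lower Bounds.** Polynomial lower bounds on monotone depth were proved by Raz and Wigderson (1992) for matching, and by Raz and McKenzie (1999) for the generation problem. The first argument goes through randomized communication. The second extends to formulas with monotone real gates (Bonet, Esteban, Galesi, & Johannsen, 2000). No argument with either property can prove Theorem 1. Expression (1) is itself a monotone real formula of linear size, and a conflict can be located with $O(\log n)$ integer comparisons, each of which has a short randomized protocol.

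The closest earlier result is that of de Rezende, Meir, Nordström, Pitassi, Robere, and Vinyals (2020). Using a rank argument, they derived from pebbling formulas an explicit function with small monotone real formulas and only exponentially large monotone Boolean formulas. Their exponent is much better than ours. Our function is a read-once formula with three layers of sums and maxima, and this is what carries the lower bound to shortest paths and to decision diagrams.

Exponential gaps between monotone and general circuits are known for functions in logarithmic space (Cavalar, Göös, Riazanov, Sofronova, & Sokolov, 2025). Our function lies in $\mathrm{TC}^0$, and our gap concerns formulas.

**Techniques.** The descent through a circuit with positive and negative inputs is due to Karchmer and Wigderson (1990). Thickness and pruning come from Raz and McKenzie (1999). Random monochromatic rectangles that hit every dense set, as in Lemma 5, were introduced as a general tool by Chattopadhyay, Koucký, Loff, and Mukhopadhyay (2019). Keeping one set of inputs common to both sides is used by Grigni and Sipser (1995), by Edmonds, Impagliazzo, Rudich, and Sgall (2001), and by Loff and Mukhopadhyay (2019). The conversion of a game into a circuit in Section 5.2 is standard (Razborov, 1995; Kolaitis & Vardi, 1995).

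The new ingredient in the lower bound is the system of trades together with Step 3. A token that cannot serve as a pivot is dropped at a gain in density, and the exponential weights let a later pivot pay for all the tokens dropped below it.

## 7. Conclusions and Future Work

We have shown that an exact cost bound with $B$-bit coefficients can require monotone depth $\Omega(B)$ over a diagram of width three, with $B$ polynomial in the number of variables. For these instances, reordering variables, reading them repeatedly and adding nondeterminism cannot prevent an exponential growth of the graph into which the cost is compiled. Every propagating CNF encoding of polynomial size needs polynomially many rounds. We have also determined the trade-off between size and rounds up to a logarithmic factor.

Our proof does not cover diagrams of width two. The simplest remaining case is a sum of maxima of two linear functions each. We have not optimized the exponent $1/15$ or the constants, so the lower bound is an asymptotic one. It would also be interesting to remove the factor $\log n$ between the lower and upper bounds.

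## References

Andersen, H. R., Hadzic, T., & Pisinger, D. (2010). Interactive cost configuration over decision diagrams. *Journal of Artificial Intelligence Research, 37*, 99–139. arXiv:1401.3830.

Bailleux, O., Boufkhad, Y., & Roussel, O. (2009). New encodings of pseudo-Boolean constraints into CNF. In *Proceedings of SAT 2009*.

Beimel, A., & Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. *Information Processing Letters, 97*(1), 12–18.

Bessiere, C., Katsirelos, G., Narodytska, N., & Walsh, T. (2009). Circuit complexity and decompositions of global constraints. In *Proceedings of IJCAI 2009*. arXiv:0905.3757.

Bonet, M. L., Esteban, J. L., Galesi, N., & Johannsen, J. (2000). On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM Journal on Computing, 30*(5), 1462–1484.

Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., & Sokolov, D. (2025). Monotone circuit complexity of matching. arXiv:2507.16105.

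Chandra, A. K., Stockmeyer, L., & Vishkin, U. (1984). Constant depth reducibility. *SIAM Journal on Computing, 13*(2), 423–439.

Chattopadhyay, A., Koucký, M., Loff, B., & Mukhopadhyay, S. (2019). Simulation theorems via pseudo-random properties. *Computational Complexity, 28*(4), 617–659.

Chen, X., Oliveira, I. C., & Servedio, R. A. (2017). Addition is exponentially harder than counting for shallow monotone circuits. In *Proceedings of STOC 2017*, pp. 1232–1245.

Demassey, S., Pesant, G., & Rousseau, L.-M. (2006). A cost-regular based hybrid column generation approach. *Constraints, 11*(4), 315–333.

de Rezende, S. F., Meir, O., Nordström, J., Pitassi, T., Robere, R., & Vinyals, M. (2020). Lifting with simple gadgets and applications to circuit and proof complexity. In *Proceedings of FOCS 2020*. arXiv:2001.02144.

Edmonds, J., Impagliazzo, R., Rudich, S., & Sgall, J. (2001). Communication complexity towards lower bounds on circuit depth. *Computational Complexity, 10*(3), 210–246.

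Gange, G., Stuckey, P. J., & Van Hentenryck, P. (2013). Explaining propagators for edge-valued decision diagrams. In *Proceedings of CP 2013*.

Grigni, M., & Sipser, M. (1995). Monotone separation of logarithmic space from logarithmic depth. *Journal of Computer and System Sciences, 50*(3), 433–437.

Karchmer, M., & Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics, 3*(2), 255–265.

Kasif, S. (1990). On the parallel complexity of discrete relaxation in constraint satisfaction networks. *Artificial Intelligence, 45*(3), 275–286.

Kolaitis, P. G., & Vardi, M. Y. (1995). On the expressive power of Datalog: Tools and a case study. *Journal of Computer and System Sciences, 51*(1), 110–134.

Loff, B., & Mukhopadhyay, S. (2019). Lifting theorems for equality. In *Proceedings of STACS 2019*.

Raz, R., & McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica, 19*(3), 403–435.

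Raz, R., & Wigderson, A. (1992). Monotone circuits for matching require linear depth. *Journal of the ACM, 39*(3), 736–744.

Razborov, A. A. (1995). Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic. *Izvestiya: Mathematics, 59*(1), 205–227.

Wegener, I. (1983). Relating monotone formula size and monotone depth of Boolean functions. *Information Processing Letters, 16*(1), 41–42.
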